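# How Many Soft Rules Does P-log with Real Probabilities Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Yang translate P-log into LP<sup>MLN</sup> so that each possible world of nonzero probability becomes one stable model with the same probability. Default probabilities can make the number of soft rules exponential. This paper investigates how much can be saved by letting $k$ stable models share the probability of a world. We study ground P-log programs with $O(Kn)$ statements on which their translation needs $K2^n+O(Kn)$ soft rules. When $K$ designated probabilities are algebraically independent over the others, we prove that every exact translation needs $(1-o(1))K2^n$ soft rules, provided that $n\to\infty$ and $k(n+\log K)=o(\sqrt K)$. Auxiliary atoms, variables and hard rules are unrestricted. With each real number counted as one symbol, programs of size $N$ can require $2^{\Omega(\sqrt N/k)}$ soft rules for $k=o(\sqrt N)$. In the other direction, for a subfamily of these programs, $k=K+1$ reduces the number of soft rules to at most $(K+1)^3 2^{n/2}$.

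## Introduction

P-log (Baral, Gelfond, and Rushton 2009) and LP<sup>MLN</sup> (Lee and Wang 2016) add probability to answer set programs in different ways. In LP<sup>MLN</sup>, as in Markov Logic (Richardson and Domingos 2006), the weight of a model is a product of numbers from a fixed list, one number for each soft rule. P-log also subtracts. Values with no stated probability share whatever is left, and this remainder may vary from one possible world to another.

Lee and Wang (2016) embedded a fragment of P-log in LP<sup>MLN</sup>, and Balai and Gelfond (2016) gave a translation in the reverse direction. Lee and Yang (2017, Theorem 3) covered full P-log by a 1-1 correspondence between possible worlds of nonzero probability and stable models. Their translation underlies the P-log front end of plingo (Hahn et al. 2022). It can be written down in linear time, but one of its rule schemas has a variable in its weight and stands for one soft rule per remainder. There can be exponentially many remainders.

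The obvious remedy is to give up the 1-1 correspondence. If a world may correspond to $k$ stable models, its probability need only be a *sum* of $k$ products, and already $k=2$ can reduce the number of soft rules to about its square root. Unique factorization, which limits 1-1 translations, gives no such limit on sums. We know of no published lower bound for $k\ge2$.

The first part of this paper shows that the remedy fails for generic real probabilities unless $k$ is polynomially large. On a simple family of programs, the translation of Lee and Yang is optimal up to a factor $1+o(1)$ over a wide range of $k$ (Theorem 1). A second bound (Theorem 2) implies that any polynomial-size exact translation of P-log must sometimes use $\Omega(\sqrt N/\log N)$ stable models for one world, where $N$ is the program size. Both theorems also allow arbitrarily many stable models per world, as long as their patterns of satisfied soft rules span at most $k$ dimensions.

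The second part gives a translation, for a subfamily of the same programs, which shows that the range of $k$ in these theorems is optimal up to a polynomial.

All results concern exact preservation of probabilities. As in (Lee and Yang 2017), probabilities and weights are real numbers, and we count each as one symbol. For ground $k$-to-1 translations the lower bounds also hold for suitable rational probabilities, but we do not bound the number of their digits.

The closest work in method is that of Agrawal et al. (2012). They use Jacobians to show that immanants are not functions of a few sparse polynomials or of a few products of linear forms. We borrow the idea of expanding the Jacobian of products into Jacobians of their factors. Here, however, the factors are arbitrary algebraic functions, with no bound on degree or sparsity, and each target is itself a product of linear forms. The hardness comes from having to represent many targets with the same factors. General bounds for linear equations in multiplicative groups (Evertse and Zannier 2004) allow arbitrary factors, but they are exponential in the rank of the group, which is too weak for our purpose. We instead combine valuations of differential forms (see Temkin 2016; Günther 2016) with a counting argument on a tree of valuations.

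## Preliminaries

### Review: LP<sup>MLN</sup>

We follow (Lee and Yang 2017). A program $\Pi'$ consists of finitely many formulas, each with a real weight (*soft*) or the infinite weight $\alpha$ (*hard*). We also call them rules. Variables range over a finite Herbrand universe, and ground instances inherit the weight of their rule. The set $\mathrm{SM}[\Pi']$ contains the interpretations that are stable models of the ground rules they satisfy. Probabilities are obtained by normalizing exponentiated total weights and letting $\alpha\to\infty$. Hence the *probabilistic stable models*, those of nonzero probability, are the members of $\mathrm{SM}[\Pi']$ that satisfy the most ground hard rules.

Let the soft rules have weights $w_1,\dots,w_m$. Attribute each ground soft rule to one rule from which it arises, and let $e_l(I)$ be the number of instances of the $l$-th rule that $I$ satisfies. Every probabilistic stable model $I$ has probability

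$$P_{\Pi'}(I)=Z^{-1}\exp\Big(\sum_{l=1}^m w_l\,e_l(I)\Big) \tag{1}$$

for a constant $Z>0$. We call $e(I)=(1,e_1(I),\dots,e_m(I))$ the *profile* of $I$.

### Review: P-log

We need only ground programs made of random selection rules $random(c)$, observations $Obs(c=v)$, and pr-atoms $pr(c=v\mid C)=p$. The possible worlds of such a program $\Pi$ are the stable models of an ordinary program $\tau(\Pi)$. They correspond to the assignments of values to attributes that agree with the observations.

In a world $W$, a value $v$ of $c$ has the *assigned* probability $p$ if $\Pi$ contains $pr(c=v\mid C)=p$ with $W\models C$. The *remainder* of $c$ is 1 minus the sum of its assigned probabilities, and the other values share it equally. The probability $\mu_\Pi(W)$ is proportional to the product of the probabilities of the values taken in $W$.

The translation plog2lpmln of Lee and Yang accounts for a positive remainder $x$ by the soft rule

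$$\ln(x):\quad \bot\leftarrow \mathit{not}\ \mathit{TotalDefPr}(c,x). \tag{2}$$

## Bounding the Number of Soft Rules

### General Translations

A *translation* of a P-log program $\Pi$ is an LP<sup>MLN</sup> program $\Pi'$, together with a map $\rho$ from its probabilistic stable models to the possible worlds of $\Pi$, such that

$$\mu_\Pi(W)=\sum_{I:\ \rho(I)=W}P_{\Pi'}(I)\qquad\text{for every possible world } W.$$

Nothing else is required of $\rho$. The program $\Pi'$ may depend on $\Pi$ and its numbers in any way.

The translation is *$k$-to-1* if every world has at most $k$ preimages. It has *width at most $k$* if, for every world, the profiles of its preimages span a space of dimension at most $k$. Every $k$-to-1 translation has width at most $k$. So does every translation in which the world determines all but $k-1$ of the counts $e_l(I)$, however many stable models there are.

**Example 1.** There are $K$ machines, each exposed to a random subset of $n$ hazards. Hazard $i$, if present, causes fault $i$ with probability $q_i$. Machine $j$ has an internal fault, numbered $n+1$, with probability $p_j$. The value 0 means that there is no fault, and this is what is observed. For $1\le j\le K$ and $1\le i\le n$, the program $\Pi(p,q)$ contains

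$$\begin{array}{l}
random(\mathit{Hazard}(j,i)).\qquad random(\mathit{Fault}(j)).\\
pr(\mathit{Fault}(j)=i\mid \mathit{Hazard}(j,i))=q_i.\\
pr(\mathit{Fault}(j)=i\mid {\sim}\mathit{Hazard}(j,i))=0.\\
pr(\mathit{Fault}(j)=n+1)=p_j.\qquad Obs(\mathit{Fault}(j)=0).
\end{array}$$

Here $\mathit{Hazard}$ is Boolean and $\mathit{Fault}$ has range $\{0,\dots,n+1\}$. Throughout, we assume that $0<p_j<1/2$, and that the $q_i$ are positive, sum to at most $1/2$, and have pairwise distinct subset sums.

Let $A$ be the set of these $M=2^n$ subset sums, and let $x_j=1-p_j$. There is one possible world $W_s$ for each $s\in A^K$, where $s_j$ is the sum of the $q_i$ over the hazards present at machine $j$. Its probability is proportional to

$$f_s=\prod_{j=1}^K (x_j-s_j)>0.$$

Exactly $K2^n$ instances of (2) are satisfied by some probabilistic stable model of plog2lpmln$(\Pi(p,q))$. After the other instances are deleted, this translation has $K2^n+O(Kn)$ soft rules.

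Extra stable models can help. Suppose that $K=1$ and $n$ is even, and put $\delta=(x_1-\sum_i q_i)/2>0$. Then

$$x_1-s_1=\Big(\delta+\sum_{i\le n/2,\ i\text{ absent}}q_i\Big)+\Big(\delta+\sum_{i>n/2,\ i\text{ absent}}q_i\Big).$$

Giving each summand its own stable model yields a 2-to-1 translation with $2\cdot2^{n/2}$ soft rules. Doing this for all $K$ machines costs $2^K$ stable models per world.

The lower bounds use only the following property of translations.

**Proposition 1.** *If $\Pi(p,q)$ has a translation of width at most $k$ with $m$ soft rules, then:*

$(\star)$ *There are positive reals $g_0,\dots,g_m$ such that each $f_s$ is algebraic over a field $\mathbb Q(u_1,\dots,u_k)$, where $u_1,\dots,u_k$ are products of integer powers of $g_0,\dots,g_m$ that may depend on $s$.*

### Lower Bounds

We call $\Pi(p,q)$ *generic* if $p_1,\dots,p_K$ are algebraically independent over $\mathbb Q(q_1,\dots,q_n)$. For each $q$, this holds for almost every $p$. For rational $q$, the Lindemann–Weierstrass theorem gives the explicit choice $p=(e^{-\sqrt2},e^{-\sqrt3},e^{-\sqrt5},\dots)$, with one prime for each machine.

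**Theorem 1.** *Let $\Pi(p,q)$ be generic, and let $h=n+\log_2K+4$. Every translation of $\Pi(p,q)$ of width at most $k$ has at least*

$$K(2^n-1)-2k^2h^2\,2^n$$

*soft rules.*

Thus, if $n\to\infty$ and $kh=o(\sqrt K)$, no translation of width at most $k$ saves even a fixed fraction of the soft rules of plog2lpmln. An exponential bound holds with fewer machines.

**Theorem 2.** *Let $\Pi(p,q)$ be generic, and let $K\ge 8k^2n$. Every translation of $\Pi(p,q)$ of width at most $k$ has at least $2^{n-2}-1$ soft rules.*

**Outline of the proofs.** The full proofs are in the appendix. We treat $x_1,\dots,x_K$ as variables and the $g_l$ as algebraic functions of them, and expand everything around a point $\omega\in A^K$. The leading exponent of $f_s$ records the coordinates in which $s$ agrees with $\omega$.

This exponent is a linear combination of the leading exponents of the $u_i$ and of the forms $d\ln u_1\wedge\dots\wedge d\ln u_i$. As $s$ varies, the forms stay in fixed spaces of dimension at most $(m+1)^i$. Their exponents therefore divide the worlds into only $(m+2)^{O(k^2)}$ classes.

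We then choose $\omega$ one coordinate at a time. A choice that fails to split a class forces an indicator function $[s_j=c]$ into a space of dimension about $m$. If $m$ is too small, the classes must split so often that there are too many of them.

**Corollary 1.** *For all positive integers $N$ and $k$, there is a ground P-log program with real probabilities and $O(N)$ statements whose translations of width at most $k$ all have at least $2^{\sqrt N/(5k)-3}-1$ soft rules. Hence translations with polynomially many soft rules require width $\Omega(\sqrt N/\log N)$ in the worst case.*

For ground $k$-to-1 translations, transcendental numbers can be avoided.

**Corollary 2.** *Fix $n$, $K$, $k$ and rational $q$. There is a nonzero integer polynomial $H$ with the following property. Whenever $H(p)\neq0$, every ground $k$-to-1 translation of $\Pi(p,q)$ obeys the bound of Theorem 1, and also that of Theorem 2 if $K\ge8k^2n$. In particular, this holds for some finite decimal fractions $p_1,\dots,p_K$.*

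## Trading Soft Rules for Stable Models

By Theorem 1, $k$ stable models per world save at most $2k^2h^2$ machines' worth of soft rules. We now show that, for suitable $q$ and large $n$, they can save nearly $k-1$ machines' worth. The construction uses interpolation, as does Ben-Or's formula for the elementary symmetric polynomials (see Nisan and Wigderson 1997). The additional requirement here is that all terms be positive.

Let $n$ be even and $b=2^{n/2}>K$. Put $D=4(K+1)2^n$ and $q_i=2^{i-1}/D$. Then $Ds_j=b\,y_j+y'_j$ for unique $y_j,y'_j\in\{0,\dots,b-1\}$. Fix $k$ with $1\le k\le K+1$, and define

$$L_j(t,z)=Dx_j\,\frac{t-j+\frac12}{b-j+\frac12}-z\quad(1\le j<k),\qquad c_t=\prod_{0\le i<k,\ i\neq t}\frac{b-i}{t-i}\quad(0\le t<k).$$

The program $\mathrm{interp}_k(\Pi)$ has as hard rules $\tau(\Pi)$ and the disjunction $\mathit{Term}(0)\vee\dots\vee\mathit{Term}(k-1)$ of new atoms. Its soft rules are

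$$\begin{array}{rll}
\ln|c_t|: & \bot\leftarrow \mathit{not}\ \mathit{Term}(t) & (0\le t<k),\\
\ln|L_j(t,z)|: & \bot\leftarrow \mathit{not}\ \big(\mathit{Term}(t)\wedge[\![\,ty_j+y_j'=z\,]\!]\big) & (1\le j<k,\ 0\le t<k,\ 0\le z<kb),\\
\ln(x_j-c): & \bot\leftarrow \mathit{not}\ [\![\,s_j=c\,]\!] & (k\le j\le K,\ c\in A).
\end{array}$$

Here $t$ and $z$ are integers, and $[\![\cdot]\!]$ is a propositional formula in the $\mathit{Hazard}$ atoms of machine $j$ that expresses the enclosed condition.

**Theorem 3.** *Let $n$ be even, $2^{n/2}>K$, and $q_i=2^{i-1}/(4(K+1)2^n)$. For every $p$ and every $1\le k\le K+1$, the program $\mathrm{interp}_k(\Pi(p,q))$ is a $k$-to-1 translation of $\Pi(p,q)$ with at most $(K-k+1)2^n+k^32^{n/2}$ soft rules.*

**Example 1 Continued.** Take this $q$ and a generic $p$, and let $m_k$ be the least number of soft rules in a $k$-to-1 translation. For $1\le k\le K+1$,

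$$(K-2k^2h^2)\,2^n-K\ \le\ m_k\ \le\ (K-k+1)\,2^n+k^32^{n/2}.$$

For instance, if $K=n^{10}$, then $m_k=(1+o(1))K2^n$ for all $k=o(n^4)$, whereas $m_{K+1}\le 2^{n/2+o(n)}$.

## Conclusion

For generic real probabilities, the exponential number of soft rules in the translation of Lee and Yang persists when the 1-1 correspondence is relaxed. In the range of Theorem 1, even the leading constant cannot be improved. Two questions remain open. One is whether the saving from $k$ stable models grows linearly or quadratically in $k$. The other is whether a single machine with algebraically independent $q_i$ already forces exponentially many soft rules for $k=2$.

## Appendix

We prove Proposition 1 and two lemmas shared by the lower bounds, followed by Theorem 1, Theorem 2, the two corollaries and Theorem 3.

### Proof of Proposition 1

Put $g_l=e^{w_l}$ for $l\ge1$ and $g_0=Z^{-1}\sum_sf_s$. For $e\in\mathbb Z^{m+1}$ write $g^e=\prod_{l=0}^m g_l^{e_l}$. By (1),

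$$f_s=\sum_{I:\ \rho(I)=W_s}g^{e(I)}. \tag{3}$$

Choose $k$ of the profiles in this sum, with repetitions if necessary, that span all of them over $\mathbb Q$. Let $u_1,\dots,u_k$ be the corresponding terms. Every profile in the sum has a positive integer multiple that is an integer combination of the chosen ones. So every term of (3) has a positive power in $\mathbb Q(u_1,\dots,u_k)$, and $f_s$ is algebraic over this field. ∎

### Lemmas for Theorems 1 and 2

In this section and the next two, we assume only that $\Pi(p,q)$ is generic and that $(\star)$ holds.

**Fields.** Choose a transcendence basis $Y$ of $\mathbb Q(q,x,g)$ over $\mathbb Q(q,x)$, and let $\mathcal C$ be the algebraic closure of $\mathbb Q(q,Y)$ in $\mathbb C$. Then $A\subset\mathcal C$, and $x_1,\dots,x_K$ are algebraically independent over $\mathcal C$.

Let $\mathcal F_j$ be the algebraic closure of $\mathcal C(x_{j+1},\dots,x_K)$ in $\mathbb C$. Thus $\mathcal F_K=\mathcal C$, and $\mathcal F=\mathcal F_0$ contains every $g_l$. The partial derivatives on $\mathcal C(x_1,\dots,x_K)$ extend uniquely to derivations $\partial_1,\dots,\partial_K$ of $\mathcal F$. For $u\in\mathcal F$ put $du=\sum_j\partial_ju\,dx_j$.

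**The tree.** A *node* of depth $j$ is a sequence in $A^j$, where $0\le j\le K$. If $j<K$, its *children* are its $M$ extensions by one entry. A *leaf* is a node of depth $K$. A node is *beside* a leaf $\omega$ if it is a child of a proper prefix of $\omega$; this includes the nonempty prefixes of $\omega$. For a node $a$ of depth $j\ge1$ and $s\in A^K$, let $\chi_a(s)$ be 1 if $s_j=a_j$ and 0 otherwise.

**Valuations.** By the Newton–Puiseux theorem, the Puiseux series over an algebraically closed field of characteristic zero form an algebraically closed field. So for each $j$ and $c\in A$ we can fix an embedding $\iota_{j,c}$ of $\mathcal F_{j-1}$ into the Puiseux series in $t_j$ over $\mathcal F_j$ that is the identity on $\mathcal F_j$ and sends $x_j$ to $c+t_j$.

Given a leaf $\omega$, apply $\iota_{1,\omega_1}$, then apply $\iota_{2,\omega_2}$ to every coefficient, and so on. This expands each $u\in\mathcal F$ as an iterated series in monomials $t^v$, $v\in\mathbb Q^K$, with coefficients in $\mathcal C$. Let $\nu_\omega(u)$ be the lexicographically least exponent that occurs, with $\nu_\omega(0)=\infty$. This is a valuation that vanishes on $\mathcal C^\times$, and it has three properties.

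- **(V1)** For $c\in A$, $\nu_\omega(x_j-c)$ is the $j$-th unit vector if $c=\omega_j$, and 0 otherwise.
- **(V2)** For $u\ne0$, the first $j$ coordinates of $\nu_\omega(u)$ depend only on $u$ and $\omega_1,\dots,\omega_j$.
- **(V3)** Let $D_j=(x_j-\omega_j)\partial_j$. For $u\neq0$, the element $D_ju/u-\nu_\omega(u)_j$ has positive valuation.

(V1) and (V2) follow directly from the construction. For (V3), the derivation $D_j$ corresponds to $t_j\,\partial/\partial t_j$ on $\mathcal C(x_1,\dots,x_K)$. By uniqueness of extension it does so on $\mathcal F$. The latter derivation multiplies each monomial $t^v$ by $v_j$.

Write a nonzero $i$-form over $\mathcal F$ as

$$\eta=\sum_{|J|=i}\eta_J\bigwedge_{j\in J}\frac{dx_j}{x_j-\omega_j},\qquad\text{and put}\quad \nu_\omega(\eta)=\min_J\nu_\omega(\eta_J).$$

(V2) also holds for forms. Indeed, $\nu_\omega(\eta_J)$ is the valuation of the coefficient of $\bigwedge_{j\in J}dx_j$ plus the indicator vector of $J$. That coefficient does not depend on $\omega$, and truncation commutes with lexicographic minima.

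Forms with pairwise distinct valuations are linearly independent over $\mathcal C$. Hence the nonzero members of a $\mathcal C$-space of dimension $r$ have at most $r$ valuations. This way of counting is familiar from (Kaveh and Khovanskii 2012).

The first lemma is a statement in classical valuation theory. Its first step is a case of the inequality of Abhyankar (1956), and we include the argument.

**Lemma 1.** *Let $\nu=\nu_\omega$, and let $u_1,\dots,u_r\in\mathcal F$ be algebraically independent over $\mathcal C$. Then the forms $du_1\wedge\dots\wedge du_i$, $1\le i\le r$, are nonzero. If $f\in\mathcal F^\times$ is algebraic over $\mathcal C(u_1,\dots,u_r)$, then $\nu(f)$ is a rational linear combination of their valuations.*

**Proof.** Extend the list to a transcendence basis $u_1,\dots,u_K$ of $\mathcal F$ over $\mathcal C$. Let $\mathcal E_i$ be the algebraic closure of $\mathcal C(u_1,\dots,u_i)$ in $\mathcal F$, and let $\Lambda_i=\nu(\mathcal E_i^\times)$. Since $\mathcal E_i$ is algebraically closed, $\Lambda_i$ is a subspace of $\mathbb Q^K$. We have $\Lambda_0=0$ and, by (V1), $\Lambda_K=\mathbb Q^K$.

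A nonzero element of $\mathcal E_i$ satisfies a polynomial equation over $\mathcal E_{i-1}(u_i)$, and two nonzero terms of this equation have the same valuation. So the valuation of the element is a rational multiple of a valuation attained on $\mathcal E_{i-1}(u_i)$. Polynomials over $\mathcal E_{i-1}$ split into linear factors. Therefore $\Lambda_i$ is spanned by $\Lambda_{i-1}$ and the values $\nu(u_i-\varphi)$, $\varphi\in\mathcal E_{i-1}$.

If $\nu(u_i-\varphi)<\nu(u_i-\varphi')$, then $\nu(u_i-\varphi)=\nu(\varphi'-\varphi)\in\Lambda_{i-1}$. Hence at most one of these values lies outside $\Lambda_{i-1}$. The dimension thus grows by at most 1 at each of the $K$ steps, and so by exactly 1.

Choose $z_i=u_i-\varphi_i$ with $\varphi_i\in\mathcal E_{i-1}$ and $\nu(z_i)\notin\Lambda_{i-1}$. Then $\nu(z_1),\dots,\nu(z_i)$ is a basis of $\Lambda_i$. Differentiating the minimal polynomial of $\varphi_i$ shows that $d\varphi_i$ is an $\mathcal F$-linear combination of $du_1,\dots,du_{i-1}$. By induction on $i$,

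$$du_1\wedge\dots\wedge du_i=dz_1\wedge\dots\wedge dz_i=z_1\cdots z_i\;\frac{dz_1}{z_1}\wedge\dots\wedge\frac{dz_i}{z_i}.$$

The coefficients $\eta_J$ of the last wedge product are the $i\times i$ minors of the matrix $(D_jz_l/z_l)_{l\le i,\ j\le K}$. By (V3), this matrix agrees with the rational matrix $(\nu(z_l)_j)$ up to entries of positive valuation. The rational matrix has rank $i$. So all the minors have nonnegative valuation and at least one has valuation 0. It follows that

$$\nu(du_1\wedge\dots\wedge du_i)=\nu(z_1)+\dots+\nu(z_i).$$

For $i=1,\dots,r$ these vectors span $\Lambda_r$, which contains $\nu(f)$. ∎

The second lemma collects everything that the counting arguments need. Put

$$d=m+1+k,\qquad B=(K+1)^k\,(m+2)^{k(k+1)/2}.$$

**Lemma 2.** *One can assign a label $\lambda(a,s)$ to every node $a$ of positive depth and every $s\in A^K$, and designate some labels as pivots, so that the following hold.*

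**(a)** *For each leaf $\omega$, the sequence of labels of $s$ along the prefixes of $\omega$ takes at most $B$ values as $s$ varies. Each such sequence contains at most $k$ pivots.*

**(b)** *There are vectors $\xi(\omega,s)\in\mathbb Q^d$ and $\psi(a,\lambda)\in\mathbb Q^d$ such that*

$$\chi_a(s)=\big\langle\, \xi(\omega,s),\ \psi(a,\lambda(a,s))\,\big\rangle$$

*whenever $a$ is beside $\omega$ and $\lambda(a,s)$ is not a pivot.*

**Proof.** For each $s$, fix a maximal subfamily $u_1=g^{e^{(1)}},\dots,u_r=g^{e^{(r)}}$ of the products in $(\star)$ that is algebraically independent over $\mathcal C$. Then $r\le k$, and $f_s$ is algebraic over $\mathcal C(u_1,\dots,u_r)$. Put

$$\eta_{s,i}=\frac{du_1}{u_1}\wedge\dots\wedge\frac{du_i}{u_i}\qquad(1\le i\le r).$$

Let $a$ have depth $j\ge1$, and let $\omega$ be a leaf extending $a$. We define three vectors, which by (V2) do not depend on the choice of $\omega$:

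- $\sigma(a)\in\mathbb Q^{m+1}$ has entries $\nu_\omega(g_l)_j$;
- $\gamma(a,s)\in\mathbb Q^k$ has entries $\nu_\omega(\eta_{s,i})_j$ for $i\le r$, followed by zeros;
- $v(a,s)\in\mathbb Q^k$ has entries $\nu_\omega(du_1\wedge\dots\wedge du_i)_j$ for $i\le r$, followed by zeros.

For $i\le r$ we have $v(a,s)_i=\gamma(a,s)_i+\langle e^{(1)}+\dots+e^{(i)},\sigma(a)\rangle$. Thus

$$v(a,s)=T_s\big(\sigma(a),\gamma(a,s)\big) \tag{4}$$

for a linear map $T_s:\mathbb Q^d\to\mathbb Q^k$ that depends only on $s$.

The label $\lambda(a,s)$ consists of $\gamma(a,s)$ and one bit. The bit declares the label a pivot exactly when $v(a,s)$ is outside the span of the vectors $v(a',s)$, where $a'$ ranges over the nonempty proper prefixes of $a$.

*Proof of (a).* Along a leaf, the vectors $v(a,s)$ at the pivots are linearly independent. So there are at most $k$ pivots, and their positions can be chosen in at most $(K+1)^k$ ways.

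Each $du_i/u_i$ is an integer combination of the $m+1$ forms $dg_l/g_l$. So $\eta_{s,i}$ lies in a $\mathcal C$-space of dimension at most $\binom{m+1}{i}$ that does not depend on $s$. The $i$-th entries of $\gamma$ along $\omega$ form the vector $\nu_\omega(\eta_{s,i})$, or the zero vector if $i>r$. This leaves at most $\binom{m+1}{i}+1\le(m+2)^i$ possibilities. Multiplying over $i=1,\dots,k$ and including the positions of the pivots gives $B$.

*Proof of (b).* By (V1), the $j$-th coordinate of $\nu_\omega(f_s)$ is $\chi_a(s)$, where $a$ is the prefix of $\omega$ of depth $j$. Lemma 1 therefore gives $\kappa(\omega,s)\in\mathbb Q^k$ such that

$$\chi_a(s)=\langle\kappa(\omega,s),v(a,s)\rangle \tag{5}$$

for all nonempty prefixes $a$ of $\omega$.

Now let $a$ be any node beside $\omega$ for which $\lambda(a,s)$ is not a pivot, and let $\omega'$ be a leaf extending $a$. Every nonempty proper prefix $a'$ of $a$ is a prefix of both leaves. By (5), $\kappa(\omega,s)-\kappa(\omega',s)$ is orthogonal to each $v(a',s)$. It is therefore orthogonal to $v(a,s)$, which lies in their span. Since (5) holds for $a$ and $\omega'$, it holds for $a$ and $\omega$.

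By (4), we may take $\xi(\omega,s)=T_s^{\mathsf T}\kappa(\omega,s)$ and $\psi(a,\lambda)=(\sigma(a),\gamma)$, where $\gamma$ is the vector contained in $\lambda$. ∎

### Proof of Theorem 1

For $S\subseteq A^K$ write $\delta(S)=|S|/M^K$. The proof uses the following lemma.

**Lemma 3.** *Let $S\subseteq A^K$ be nonempty, and let $R$ be a set of nodes beside one leaf. If the restrictions to $S$ of the functions $\chi_a$, $a\in R$, span a space of dimension at most $d$, then*

$$|R|\le d+K+M\ln(1/\delta(S)).$$

**Proof.** The $KM$ nodes beside the leaf correspond to the indicator functions $[s_j=c]$, with $1\le j\le K$ and $c\in A$. Let $U_j$ be the span, on $S$, of the indicators for the first $j$ coordinates. Put $r_j=\dim U_j-\dim U_{j-1}$, where $U_0=0$.

Suppose that $t$ members of $S$ agree in their first $j-1$ coordinates and have distinct $j$-th coordinates. Restriction to these members maps $U_j$ onto $\mathbb Q^t$ and maps $U_{j-1}$ into the constants. So $t\le r_j+1$. Hence $|S|\le\prod_j(r_j+1)$, and the inequality $\ln y\le y-1$ gives

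$$\ln\delta(S)\le\frac{\dim U_K+K}{M}-K.$$

The claim follows because $\dim U_K\le d+KM-|R|$. ∎

**Proof of Theorem 1.** We may assume that $m\le KM$. Put $\varepsilon=1/h$ and $\theta=2^{-h}=1/(16KM)$. Since $h\ge5$, we have $e^\varepsilon\le5/4$, $\theta\le1/32$ and $\theta^\varepsilon=1/2$.

*Cells.* We attach to each node $a$ a family of *cells* $(S,R)$ with the following properties.

- $S\subseteq A^K$ is nonempty, and its members have the same label sequence along $a$. Different cells at $a$ have different sequences.
- $R$ is a set of children of proper prefixes of $a$. Each node in $R$ gives a common non-pivot label to all members of $S$.

The root has the single cell $(A^K,\emptyset)$. Given a cell $(S,R)$ at a node $a$ that is not a leaf, we first prune $S$. While some unmarked child of $a$ gives a common non-pivot label to at least a fraction $1-\theta$ of the current set, we mark that child and delete the other members of the set. Let $Q$ be the set of marked children and $S'$ the set that remains. Then $|S'|\ge(1-\theta)^M|S|$.

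For each child $a'$ of $a$, partition $S'$ according to $\lambda(a',\cdot)$. The parts, each paired with $R\cup Q$, are the cells at $a'$ that come from $(S,R)$. Both properties are preserved.

Define the *value* of a cell to be

$$\Phi(S,R)=\delta(S)^\varepsilon\;2^{\pi}\;e^{\varepsilon|R|/M},$$

where $\pi$ is the number of pivots in its label sequence. The root cell has value 1.

*Growth of the value.* For a child $a'$, let $G(a')$ be the sum of $(|S''|/|S'|)^\varepsilon$ over the parts $S''$ of $S'$, with a part counted twice if its new label is a pivot. If $a'$ is marked, then $G(a')=1$. We claim that $G(a')\ge5/4$ if $a'$ is unmarked.

If some part has relative size at least $1-\theta$, its label must be a pivot. In that case $G(a')\ge2(1-\theta)\ge5/4$.

Otherwise the parts can be merged into two groups of relative sizes $y$ and $1-y$, with $\theta\le y\le1-\theta$. To do so, take a single part of relative size at least $\theta$ if there is one, and otherwise add parts until their total first reaches $\theta$. Since $y\mapsto y^\varepsilon$ is subadditive and concave,

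$$G(a')\ge y^\varepsilon+(1-y)^\varepsilon\ge\theta^\varepsilon+(1-\theta)^\varepsilon\ge\tfrac32-\theta\ge\tfrac54.$$

This proves the claim. By the inequality of arithmetic and geometric means, the average of $G$ over the $M$ children is at least $e^{\varepsilon(M-|Q|)/M}$. So the total value of the cells that come from $(S,R)$, averaged over the children, is at least

$$\Phi(S,R)\,(1-\theta)^{M\varepsilon}\,e^{\varepsilon|Q|/M}\,e^{\varepsilon(M-|Q|)/M}=\Phi(S,R)\,(1-\theta)^{M\varepsilon}e^{\varepsilon}.$$

Sum over the cells at a node and pass to a child with the largest total value. After $K$ steps we reach a leaf $\omega$ whose cells have total value at least

$$(1-\theta)^{KM\varepsilon}e^{\varepsilon K}\ge(15/16)^\varepsilon e^{\varepsilon K}. \tag{6}$$

*The value at a leaf.* Let $(S,R)$ be a cell at $\omega$. For each $a\in R$, the label $\lambda(a,s)$ is constant on $S$ and is not a pivot. By Lemma 2(b), the restriction of $\chi_a$ to $S$ is a linear combination of the $d$ coordinate functions of $s\mapsto\xi(\omega,s)$. Lemma 3 and Lemma 2(a) give

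$$\Phi(S,R)\le2^k e^{\varepsilon(d+K)/M}.$$

There are at most $B$ cells at $\omega$. Comparing with (6) and taking logarithms, we obtain

$$\frac{d+K}{M}\ge K-\ln\frac{16}{15}-h\ln(2^kB).$$

Both $2K+2$ and $m+2$ are at most $2^h$, and $k+k(k+1)/2\le2k^2$. So $2^kB\le2^{2k^2h}$, and $h\ln(2^kB)\le1.39\,k^2h^2$. Since $h\ge5$,

$$m=d-k-1\ge K(M-1)-1.39\,k^2h^2M-0.07M-k-1\ge K(M-1)-2k^2h^2M.\qquad∎$$

### Proof of Theorem 2

The argument is a doubling count in the spirit of Sauer (1972). Suppose that $m+1<2^{n-2}$, so that $n\ge3$. If $k>m+1$, then $(\star)$ also holds with $m+1$ in place of $k$, by taking the $g_l$ themselves as the products. We may therefore assume that $k\le m+1$, which gives $d\le M/2$.

Let $a$ be a node of depth $j$. A *state* at $a$ is a pair $(\zeta,s')$ such that some $s\in A^K$, called a *witness*, has label sequence $\zeta$ along $a$ and has $s'$ as its last $K-j$ coordinates. Put

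$$\Psi(a)=M^{j-K}\sum_{\text{states }(\zeta,s')\text{ at }a}2^{\pi(\zeta)},$$

where $\pi(\zeta)$ is the number of pivots in $\zeta$. At the root $\Psi=1$. At a leaf $\Psi\le2^kB$, by Lemma 2(a). We show that, for $j<K$, the average of $\Psi$ over the children of $a$ is at least $\frac32\Psi(a)$.

Fix $\zeta$ and $s''\in A^{K-j-1}$ such that the set

$$X=\{c\in A:\ (\zeta,(c,s''))\text{ is a state at }a\}$$

is nonempty. Choose a witness $s^c$ for each $c\in X$, and put $\beta=2^{\pi(\zeta)}M^{j+1-K}$. These states contribute $\beta|X|/M$ to $\Psi(a)$.

At any child of $a$, the same witnesses give states that contribute at least $\beta$. They contribute at least $2\beta$ unless the child gives a common non-pivot label to all the $s^c$. Let $X_0$ be the set of $c\in X$ for which the child $(a,c)$ does give such a label, and call that label $\lambda_c$. For a fixed leaf $\omega$ extending $a$, Lemma 2(b) gives

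$$\big\langle\xi(\omega,s^{c'}),\ \psi((a,c),\lambda_c)\big\rangle=[c=c']\qquad(c,c'\in X_0).$$

So an identity matrix of order $|X_0|$ has rank at most $d$, and $|X_0|\le d$. The average contribution over the children is therefore at least

$$\beta\Big(1+\frac{|X|-d}{M}\Big)\ge\beta\Big(\frac12+\frac{|X|}M\Big)\ge\frac32\cdot\frac{\beta|X|}{M}.$$

Different pairs $(\zeta,s'')$ give different states at each child, so summing over the pairs proves the claim.

Some leaf thus has $\Psi\ge(3/2)^K$. Since $m+2\le2^n$,

$$K\log_2\tfrac32\le\log_2(2^kB)\le k\log_2(2K+2)+k^2n.$$

We have $k^2n\le K/8$, $k\le\sqrt{K/24}$ and $\log_2(2K+2)\le2\sqrt K$. So the right side is less than $0.54K$, while the left side exceeds $0.58K$. This is a contradiction. ∎

### Proof of Corollary 1

Put $n=\lfloor\sqrt{N/24}/k\rfloor$. If $n=0$, the asserted bound is negative and there is nothing to prove. Otherwise take $K=8k^2n$ and a generic $\Pi(p,q)$. It has $K(2n+1)\le24k^2n^2\le N$ pr-atoms and $O(N)$ other statements. Since $n\ge\sqrt N/(5k)-1$, Theorem 2 gives the bound. If this bound is at most polynomial in $N$, then $\sqrt N/k=O(\log N)$. ∎

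### Proof of Corollary 2

A *pattern* consists of an integer $m\ge0$ that violates one of the asserted bounds and, for each $s\in A^K$, a nonempty list of at most $k$ vectors in $\{1\}\times\{0,1\}^m$. There are finitely many patterns. For each pattern, let $X$ be the set of $p\in(0,1/2)^K$ for which the equations (3), with these lists as profiles, have a solution in positive reals $g_0,\dots,g_m$. A ground $k$-to-1 translation that violates a bound places $p$ in one of these sets.

A solution of (3) yields $(\star)$, and the proofs of Theorems 1 and 2 use only $(\star)$ and genericity. So no set $X$ contains a point with algebraically independent coordinates.

By the Tarski–Seidenberg theorem, each $X$ is defined by a finite Boolean combination of sign conditions on integer polynomials. Let $H$ be the product of all nonzero polynomials in these definitions. If $p\in X$ and $H(p)\ne0$, then a neighborhood of $p$ lies in $X$. This is impossible, because points with algebraically independent coordinates are dense.

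Finally, a nonzero polynomial cannot vanish at all points of $(0,1/2)^K$ that have finite decimal expansions. ∎

### Proof of Theorem 3

Let $1\le j<k$, and let $t$ and $z$ be integers with $0\le t<k$ and $0\le z<kb$. Since $x_j>1/2$ and $0<b-j+\frac12<b$, the first term of $L_j(t,z)$ has absolute value at least

$$\frac{D}{4b}=(K+1)b\ge kb>z.$$

So $L_j(t,z)$ is positive if $t\ge j$ and negative if $t<j$. Since $b>k-1$, the number $c_t$ is nonzero and has sign $(-1)^{k-1-t}$. In particular, all weights in the program are defined.

Fix a world $W_s$. Each $L_j(t,ty_j+y_j')$ is an affine function of $t$ whose value at $t=b$ is $D(x_j-s_j)$. The product of these functions over $j<k$ has degree at most $k-1$. Lagrange interpolation at $0,\dots,k-1$ gives

$$D^{k-1}\prod_{j<k}(x_j-s_j)=\sum_{t=0}^{k-1}c_t\prod_{j<k}L_j(t,ty_j+y'_j).$$

At these points $0\le ty_j+y_j'<kb$, so exactly $k-1-t$ factors of the $t$-th product are negative. Every summand is therefore positive, and

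$$D^{k-1}f_s=\sum_{t=0}^{k-1}\ |c_t|\ \prod_{j<k}\big|L_j(t,ty_j+y'_j)\big|\ \prod_{j\ge k}(x_j-s_j). \tag{7}$$

All soft rules of the program are constraints, and adding weighted constraints does not change the set $\mathrm{SM}[\cdot]$ (Lee and Yang 2017, appendix, Lemma 3). The hard rules consist of $\tau(\Pi)$ and a disjunction of new atoms. Hence the probabilistic stable models are exactly the sets $W_s\cup\{\mathit{Term}(t)\}$.

The product of the exponentiated weights of the soft rules satisfied by such a model is the $t$-th summand of (7). Deleting $\mathit{Term}(t)$ therefore defines a $k$-to-1 translation. The number of soft rules is

$$k+(k-1)k^2b+(K-k+1)2^n\le k^32^{n/2}+(K-k+1)2^n.\qquad∎$$

## References

Abhyankar, S. 1956. On the valuations centered in a local domain. *American Journal of Mathematics* 78:321–348.

Agrawal, M.; Saha, C.; Saptharishi, R.; and Saxena, N. 2012. Jacobian hits circuits: Hitting-sets, lower bounds for depth-D occur-k formulas and depth-3 transcendence degree-k circuits. In *Proceedings of STOC*. arXiv:1111.0582.

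Balai, E., and Gelfond, M. 2016. On the relationship between P-log and LP<sup>MLN</sup>. In *Proceedings of IJCAI*.

Baral, C.; Gelfond, M.; and Rushton, J. N. 2009. Probabilistic reasoning with answer sets. *Theory and Practice of Logic Programming* 9(1):57–144.

Evertse, J.-H., and Zannier, U. 2004. Linear equations with unknowns from a multiplicative group in a function field. arXiv:math/0401231.

Günther, S. 2016. Valuation theoretic methods in the birational geometry of algebraic varieties. arXiv:1610.09809.

Hahn, S.; Janhunen, T.; Kaminski, R.; Romero, J.; Rühling, N.; and Schaub, T. 2022. plingo: A system for probabilistic reasoning in clingo based on LP<sup>MLN</sup>. arXiv:2206.11515.

Kaveh, K., and Khovanskii, A. G. 2012. Newton–Okounkov bodies, semigroups of integral points, graded algebras and intersection theory. *Annals of Mathematics* 176:925–978.

Lee, J., and Wang, Y. 2016. Weighted rules under the stable model semantics. In *Proceedings of KR*, 145–154.

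Lee, J., and Yang, Z. 2017. LP<sup>MLN</sup>, weak constraints, and P-log. In *Proceedings of AAAI*. Version with appendix: arXiv:2506.12784.

Nisan, N., and Wigderson, A. 1997. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity* 6:217–234.

Richardson, M., and Domingos, P. 2006. Markov logic networks. *Machine Learning* 62(1–2):107–136.

Sauer, N. 1972. On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13:145–147.

Temkin, M. 2016. Metrization of differential pluriforms on Berkovich analytic spaces. In *Nonarchimedean and Tropical Geometry*. Springer.
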